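# Explainer Robustness Without Smoothness of Prediction Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation of a black-box model is of little use if a small change of the input overturns it. Existing guarantees for SHAP derive its robustness from Lipschitz or probabilistic Lipschitz assumptions on the model. We show that SHAP is robust without them. For every bounded predictor, every data distribution and every dimension $d$, resampling a random $\varepsilon$-fraction of the features moves the SHAP vector by $O(\sqrt\varepsilon\log(1/\varepsilon))$ in root mean square Euclidean norm. This rate is optimal. It is attained by a predictor that is constant on the data, so probabilistic Lipschitzness cannot improve it. We also find the optimal rates for semivalues, RISE and individual feature removal. For binary Markov random fields of bounded degree and bounded conditional odds, every bounded predictor has astute SHAP explanations with constant $O(\log d/\sqrt d)$, at every radius. Finally, we prove sharp guarantees against adversarial perturbations and Gaussian noise that allow discontinuous predictors.

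## 1 INTRODUCTION

Feature attributions are used to audit models that are too complex to inspect. An audit is credible only if it can be repeated. If a few of a patient's measurements are taken again, the reported reasons for a diagnosis should not change wholesale.

Khan et al. (2024) formalized this requirement as *explainer astuteness*: the probability that nearby inputs $x,x'$ receive explanations within $\lambda\|x-x'\|$ of each other. They related it to the probabilistic Lipschitz constant $L$ of the predictor, with $\lambda=2\sqrt d\,L$ for SHAP, and recommended training smooth models. Their experiments left two observations unexplained. Explanations were much more astute than the bound predicted. Also, RISE was the least astute explainer, although it had the best bound.

We ask whether an explainer needs a smooth predictor at all. For SHAP the answer is largely no. SHAP averages the model over random removals of features, and removal hides perturbations. A sparse perturbation can be placed inside the removed set. A dense one can often be absorbed into the values imputed for that set.

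**Contributions:**

- We bound the effect of feature resampling on SHAP and other semivalues, for all bounded predictors and all data distributions (Theorem 1). For each of these explainers the bound is optimal up to a universal constant, even among predictors that vanish on the data (Theorem 2).
- In the original definition of astuteness, we obtain $\lambda=O(\log d/\sqrt d)$ for every bounded predictor on binary Markov random fields (Theorem 3).
- We certify marginal SHAP against all small perturbations of all inputs, when the predictor is rough only in a subspace spread over many features (Theorem 4). Under Gaussian data and noise, every predictor has stable explanations in most coordinate systems (Theorem 5).
- We show that RISE and individual feature removal lose a factor $\sqrt d$, and that centering repairs RISE (Theorem 6).

## 2 RELATED WORKS

**Explainers.** We study removal-based explainers (Covert et al., 2021), including SHAP (Lundberg and Lee, 2017) and RISE (Petsiuk et al., 2018). We use the integral formula of G. Owen (1972) for the Shapley value and its extension to semivalues (Dubey et al., 1981).

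**Explainer Robustness.** Alvarez-Melis and Jaakkola (2018) proposed measuring robustness by local Lipschitz constants. Lin et al. (2023) extended the bounds of Khan et al. (2024) to marginal and conditional removal for Lipschitz models. Karakulev and Singh (2026) show that the Shapley vector of a game $v$ has Euclidean norm at most $\pi\max|v|$; see Holzman et al. (1988) for earlier norm bounds on semivalues. Applied to a difference of two games, this improves $2\sqrt d\,L$ to $\pi L$ for Lipschitz models. Our inequality (3) is the main step of their proof.

All of these guarantees become small only when the masked predictions change little. Günther et al. (2026) observe conversely that, since SHAP values sum to the prediction, stable values force a stable model. This concerns the sum of the coordinate changes, that is, the $\ell_1$ norm. We show that the Euclidean norm behaves differently.

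**Smoothing.** Randomized smoothing certifies a noise-averaged classifier (Cohen et al., 2019) or saliency map (Levine et al., 2019). Xue et al. (2023) smooth a classifier by random masking. These methods modify the model or the explainer, whereas our results concern unmodified SHAP. The total variation step in Theorem 4 is the standard one from this literature.

Our other tools are biased Fourier analysis (O'Donnell, 2014), the exchange of disagreement clusters (van den Berg, 1993), Enflo's (1969) inequality, and the ANOVA form of Shapley values (A. Owen, 2014; Herren and Hahn, 2022).

## 3 EXPLAINER ASTUTENESS

A *predictor* is any Borel function $f:\mathbb R^d\to[-1,1]$. Other bounded ranges follow by scaling. The norm $\|\cdot\|$ is Euclidean, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, and $\operatorname{sgn}0=0$. The letter $c$ denotes positive universal constants.

For $S\subseteq[d]$ with complement $\bar S$, let $v_x(S)$ be the prediction when only the features in $S$ are kept. With $Y$ drawn from the data distribution $\mathcal D$, *baseline*, *marginal* and *conditional* removal set $v_x(S)$ equal to
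$$f(x\odot 1_S),\qquad \mathbb E f(x_S,Y_{\bar S}),\qquad \mathbb E[f(Y)\mid Y_S=x_S],$$
respectively. Unless a rule is named, we use only that $|v_x(S)|\le1$ and that $v_x(S)$ depends on $x$ through $x_S$.

Throughout, $t\in(0,1)$ and $s=1-t$. We write $S\sim t$ if the indicators $z_j=1[j\in S]$ are independent with mean $t$. For a game $v:2^{[d]}\to\mathbb R$, let $D_iv(S)=v(S\cup i)-v(S\setminus i)$. A probability measure $\nu$ on $(0,1)$ defines the *semivalue explainer*
$$\phi^\nu(x)=\int g_t(v_x)\,d\nu(t),\qquad g_t(v)_i=\mathbb E_{S\sim t}D_iv(S).\tag{1}$$
Lebesgue measure gives SHAP, written $\phi$. The point mass at $1/2$ gives the Banzhaf value.

**Definition 1** (Khan et al., 2024). Let $X,X'\sim\mathcal D$ be independent. The *astuteness* of $\phi$ is
$$A_{r,\lambda}=\mathbb P\big[\|\phi(X)-\phi(X')\|\le\lambda\|X-X'\|\ \big|\ \|X-X'\|\le r\big].$$
The predictor is *probabilistically Lipschitz* with parameters $(L,r,\alpha)$ if $|f(X)-f(X')|\le L\|X-X'\|$ has probability at least $1-\alpha$ under the same conditioning.

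We also use a notion of similar inputs that applies to every type of feature.

**Definition 2.** Let $0<\varepsilon\le1/2$. A random pair $(X,X')$ is an *$\varepsilon$-resampling* if there is a set $J\sim\varepsilon$ such that $X$ and $X'$ agree outside $J$, $J$ is independent of $X$, and $J$ is independent of $X'$.

Every $\mathcal D$ has a *canonical* resampling. Draw $X\sim\mathcal D$ and an independent $J\sim\varepsilon$, then redraw the features in $J$ from their conditional law given $X_{\bar J}$. Given $J$, the new point still has law $\mathcal D$, so it is independent of $J$. Another example arises when the features are conditionally independent measurements of a latent state and those in $J$ are repeated.

## 4 THEORETICAL BOUNDS OF ASTUTENESS

Under $S\sim t$, the functions $\chi_A=\prod_{j\in A}\big((z_j-t)/\sqrt{ts}\big)$ form an orthonormal basis. If $v=\sum_A\hat v(A)\chi_A$, then
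$$D_iv=\frac1{\sqrt{ts}}\sum_{A\ni i}\hat v(A)\chi_{A\setminus i}.\tag{2}$$
Hence $g_t(v)_i=\hat v(\{i\})/\sqrt{ts}$, and
$$\|g_t(v)\|^2\le\frac{\operatorname{Var}_t(v)}{ts},\tag{3}$$
where $\operatorname{Var}_t$ is the variance under $S\sim t$. Our bounds are expressed through
$$\Psi_\nu(a)=\int\sqrt{\frac{\min\{1,a/s\}}{ts}}\,d\nu(t).$$
For SHAP we drop the subscript. Then $\Psi(a)=\pi$ for $a\ge1$. For $0<a\le1$, integration gives $\Psi(a)=2\arcsin\sqrt a+\sqrt a\log\big((1+\sqrt{1-a})^2/a\big)$, so
$$\sqrt a\,\big(2+\log(1/a)\big)\le\Psi(a)\le\sqrt a\,\big(5+\log(1/a)\big).\tag{4}$$

### 4.1 Robustness of SHAP under Resampling

Let $v^{-J}(S)=v(S\setminus J)$. The following lemma (proof in Appendix A.1) says that $g_t(v)$ can be recovered accurately without ever seeing the features in a random set $J$.

**Lemma 1.** *If $J\sim\varepsilon$ and $s\ge2\varepsilon$, then every game $v$ satisfies*
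$$\mathbb E\big\|g_t(v)-g_{t/(1-\varepsilon)}(v^{-J})\big\|^2\le\frac{2\varepsilon}{ts^2}\operatorname{Var}_t(v).$$

**Theorem 1** (Robustness for every predictor). *For every dimension, predictor, removal rule, measure $\nu$ and $\varepsilon$-resampling,*
$$\|\phi^\nu(X)-\phi^\nu(X')\|_{L^2}\le2\Psi_\nu(2\varepsilon).$$
*For SHAP the right side is at most $\sqrt{8\varepsilon}\,\big(5+\log\frac1{2\varepsilon}\big)$.*

*Proof.* Since $X$ and $X'$ agree outside $J$, we have $v_X^{-J}=v_{X'}^{-J}$. Suppose $s\ge2\varepsilon$. As $J$ is independent of $X$, Lemma 1 applies conditionally on $X$. It also applies conditionally on $X'$, and both applications have the same approximating vector. For $s<2\varepsilon$ we use (3) instead. In both cases the triangle inequality gives
$$\|g_t(v_X)-g_t(v_{X'})\|_{L^2}\le\sqrt{\frac{\min\{1,2\varepsilon/s\}}{ts}}\Big(\sqrt{\mathbb E\operatorname{Var}_tv_X}+\sqrt{\mathbb E\operatorname{Var}_tv_{X'}}\Big).\tag{5}$$
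Both variances are at most $1$. Integrate against $\nu$ and apply Minkowski's inequality. ∎

Two corollaries are proved in Appendix A.2. The first holds at every input. The second involves only the values of $f$ on the data.

**Corollary 1** (Missing features). *Under baseline removal, for every $x$ and $J\sim\varepsilon$ with $\varepsilon\le1/2$,*
$$\|\phi(x)-\phi(x\odot1_{\bar J})\|_{L^2}\le3\Psi(2\varepsilon).$$

**Corollary 2** (Conditional SHAP). *Under conditional removal and canonical resampling,*
$$\mathbb E\|\phi(X)-\phi(X')\|^2\le8\varepsilon\log\frac{e}{2\varepsilon}\cdot\operatorname{Var}f(X).$$

Theorem 1 is optimal for each $\nu$, including the logarithm for SHAP.

**Theorem 2** (Matching lower bound). *Fix $\nu$, $0<\varepsilon\le1/2$ and a finite $M\le\Psi_\nu(2\varepsilon)$. There are a dimension $d$, a distribution $\mathcal D$ on $\{\pm1\}^d$ and a predictor that vanishes on the support of $\mathcal D$ such that, under baseline removal and canonical resampling,*
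$$\mathbb P\big[\|\phi^\nu(X)-\phi^\nu(X')\|\ge cM\big]\ge1/40.$$

The predictor is a product of at most two majority functions (Appendix A.3).

By dominated convergence, the two theorems classify the semivalue explainers. The worst-case change tends to zero with $\varepsilon$, uniformly in $d$, if and only if $\int(ts)^{-1/2}d\nu<\infty$. Otherwise it is unbounded for every $\varepsilon$.

### 4.2 Astuteness of SHAP on Nearby Data Points

In Definition 1, the set where $X$ and $X'$ differ can depend on $X$, so Theorem 1 does not apply. We handle this for graphical models.

Call $\mathcal D$ on $\{0,1\}^d$ a *$(\Delta,\kappa)$-field* if two conditions hold. First, $\mathcal D$ is a product of positive potentials on the cliques of a graph with maximum degree at most $\Delta$, where $\Delta\ge1$. Second, flipping one bit changes $\mathcal D(x)$ by a factor of at most $\kappa$. This includes bounded-degree Ising models at every positive temperature. No decay of correlations is assumed.

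**Theorem 3** (Astuteness for every predictor). *Let $X,X'$ be independent samples from a $(\Delta,\kappa)$-field, conditioned to differ in exactly $k\ge1$ features. For every predictor, removal rule and $\nu$,*
$$\|\phi^\nu(X)-\phi^\nu(X')\|_{L^2}\le2\Psi_\nu(8\Delta^2\kappa^2k/d).$$
*Consequently, for all $r\ge0$ and $\lambda>0$, SHAP satisfies*
$$A_{r,\lambda}\ge1-\frac{32\Delta^2\kappa^2(5+\log d)^2}{\lambda^2d}.$$

*Proof (sketch; full proof in Appendix A.4).* The two samples can be exchanged on any connected component of their disagreement set without changing their joint law. This reduces the problem to deleting one component. A given connected set $C$ is a component with probability exponentially small in $|C|$, and a Fourier estimate sums the effects of all such deletions. ∎

For fixed $\Delta$ and $\kappa$, astuteness therefore reaches $0.99$ at $\lambda=O(\log d/\sqrt d)$. This is optimal up to the logarithm. For uniform data, baseline removal and $f(x)=x_1$ on the cube, we have $\phi(x)=x_1e_1$, so $A_{\sqrt d,\lambda}\le1/2$ whenever $\lambda<1/\sqrt d$.

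### 4.3 Astuteness of SHAP under Dense Perturbations

When every feature moves slightly, some assumption is necessary. For Gaussian data and $f(x)=\operatorname{sgn}\sin(Mx_1)$, SHAP equals $f(x)e_1$, which is unstable at arbitrarily small scales as $M$ grows. The next two theorems show that this obstruction comes from roughness *aligned with a few features*.

Call $Y$ *$\sigma$-diffuse* if $|\mathbb EF(Y+\gamma)-\mathbb EF(Y)|\le\|\gamma\|/\sigma$ for all $\gamma$ and all Borel $F$ with $|F|\le1$. Any random vector plus independent $N(0,\sigma^2I)$ noise is $\sigma$-diffuse.

Let $W\in\mathbb R^{n\times d}$ have orthonormal rows, and denote its columns by $w_j$. Its *leverage* is $\ell=\max_j\|w_j\|^2$. Pooling over disjoint groups of $q$ features has $\ell=1/q$. Keeping $n$ coefficients of the discrete cosine transform has $\ell\le2n/d$.

**Theorem 4** (Adversarial robustness). *Use marginal removal with $\sigma$-diffuse data. Suppose that $|f(y+h)-f(y)|\le L_0\|h\|$ whenever $Wh=0$. Put $K=\sigma^{-1}+L_0$ and $\tau_0=8\ell(2+\log n)$. For all $x,x'\in\mathbb R^d$ and $\tau_0\le\tau\le1$,*
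$$\|\phi(x)-\phi(x')\|\le2K\|x-x'\|\log(4/\tau)+4\omega\sqrt\tau,$$
*where $\omega=\sup\{|f(y)-f(y')|:\|y-y'\|\le\|x-x'\|\}\le2$.*

If $f(x)=F(Wx)$, then $L_0=0$ whatever $F$ is. For instance, $F$ may be a network of any depth followed by a hard decision.

*Proof.* Let $h=x'-x$ and $u=v_{x'}-v_x$, so that $|u|\le\omega$. Suppose $s\ge\tau$. Let $S\sim t$ and $M=\sum_{j\notin S}w_jw_j^\top$, which has mean $sI$.

The matrix Chernoff bound (Tropp, 2012) states that a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $\ell$ and with total mean $sI$, has least eigenvalue below $s/2$ with probability at most $ne^{-s/(8\ell)}$. With $y=s/\tau\ge1$, this probability is at most $n^{1-y}e^{-2y}\le(\tau/s)^2$.

When $M\succeq(s/2)I$, we move the perturbation onto the removed features. Write $h_S=h\odot1_S$ and define
$$\gamma_j=1[j\notin S]\;w_j^\top M^{-1}Wh_S.$$
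Then $W\gamma=Wh_S$ and $\|\gamma\|^2=(Wh_S)^\top M^{-1}Wh_S\le2\|h\|^2/s$.

The points $(x'_S,Y_{\bar S})$ and $(x_S,Y_{\bar S}+\gamma_{\bar S})$ differ by $h_S-\gamma$. This vector lies in $\ker W$ and has squared norm at most $3\|h\|^2/s$. By diffuseness, deleting the shift $\gamma$ changes the expected prediction by at most $\|\gamma\|/\sigma$. Hence on this event
$$|u(S)|\le L_0\|h\|\sqrt{3/s}+\sigma^{-1}\|h\|\sqrt{2/s}\le2K\|h\|/\sqrt s.$$

For $s\ge\tau$ it follows that $\sqrt{\operatorname{Var}_tu}\le2K\|h\|/\sqrt s+\omega\tau/s$. For $s<\tau$ we use $\sqrt{\operatorname{Var}_tu}\le\omega$. By (1) and (3),
$$\|\phi(x)-\phi(x')\|\le2K\|h\|\int_\tau^1\frac{ds}{s\sqrt{1-s}}+\omega\int_0^1\frac{\min\{1,\tau/s\}}{\sqrt{s(1-s)}}\,ds.$$
The first integral is at most $\log(4/\tau)$. The second equals $2\arcsin\sqrt\tau+2\sqrt{\tau(1-\tau)}\le4\sqrt\tau$. ∎

**Corollary 3.** *Assume the setting of Theorem 4.*

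*(a) If $\delta=K\|x-x'\|\in(0,1]$, then $\|\phi(x)-\phi(x')\|\le4\delta\log(2/\delta)+8\delta+8\sqrt{\tau_0}$.*

*(b) If $f$ is also $L$-Lipschitz and $\tau_0\le1$, then $A_{r,\lambda}=1$ for every $r>0$, with $\lambda=2K\log(4/\tau_0)+4L\sqrt{\tau_0}$.*

*(c) Part (a) is sharp. Fix $n\ge2$ and $\ell,\delta\in(0,1]$, and let the data be standard Gaussian. There is a predictor $F(Wx)$, where $W$ has at most $n$ rows and leverage at most $\ell$, and a pair with $\|x-x'\|\le\delta$ such that*
$$\|\phi(x)-\phi(x')\|\ge c\min\big\{1,\ \delta\log(2/\delta)+\sqrt{\ell\log n}\big\}.$$

*Proof.* For (a), take $\tau=\max\{\tau_0,\delta^2\}$ if $\tau_0\le1$. Otherwise use the bound $2\pi$, which follows from (3). For (b), take $\tau=\tau_0$ and use $\omega\le L\|x-x'\|$. Part (c) is proved in Appendix A.5. ∎

When $\ell=O(n/d)$, the coefficient of $L$ in (b) is $O(\sqrt{n\log(2n)/d})$. It decreases with the dimension, whereas the earlier coefficients were $2\sqrt d$ and $\pi$.

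For random dense noise, no subspace is needed.

**Theorem 5** (Gaussian noise). *Use marginal removal with $\mathcal D=N(0,I_d)$. Let $X'=\rho X+\sqrt{1-\rho^2}\,Z$, where $X,Z\sim\mathcal D$ are independent and $\rho=1-\varepsilon\in[0,1]$. Fix any predictor $F$, and let $f(x)=F(Ux)$ for a uniformly random orthogonal matrix $U$. Then*
$$\mathbb E_U\,\mathbb E\|\phi(X)-\phi(X')\|^2\le6\,(\varepsilon+1/d)\operatorname{Var}F(X).$$
*The bound is optimal up to a universal constant.*

*Proof (sketch; full proof in Appendix A.6).* SHAP divides the energy of each Hermite term by the number of features in it. A random rotation spreads a term of degree $k$ over about $\min\{k,d\}$ features. This offsets its sensitivity to noise, which is at most $\min\{1,k\varepsilon\}$. ∎

### 4.4 Astuteness of "Remove Individual" Explainers and RISE

These explainers are $\phi^{\rm ind}_i(x)=v_x([d])-v_x([d]\setminus i)$ and $\phi_i^{\rm RISE}(x)=\mathbb E_{S\sim1/2}[v_x(S)\mid i\in S]$.

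**Theorem 6.** *Let $1/d\le\varepsilon\le1/4$. Over all predictors and $\varepsilon$-resamplings, the largest $L^2$ change is $\Theta(\sqrt d)$ for $\phi^{\rm ind}$ and $\Theta(\sqrt{\varepsilon d})$ for $\phi^{\rm RISE}$. If the mean score is subtracted from $\phi^{\rm RISE}$, its $L^2$ change is at most $4\sqrt\varepsilon$.*

*Proof.* Both lower bounds use uniform data on $\{\pm1\}^d$, baseline removal and canonical resampling.

The change of $\phi^{\rm ind}$ is always at most $4\sqrt d$. Let $f(x)=\prod_{j:x_j\ne0}\operatorname{sgn}x_j$ if exactly one coordinate is zero, and $f(x)=0$ otherwise. On the data, $\phi_i^{\rm ind}(x)=-\prod_{j\ne i}x_j$. The mean squared change is therefore $2d\big(1-(1-\varepsilon)^{d-1}\big)\ge d$.

For RISE, we have $\phi^{\rm RISE}(x)=\bar v_x\mathbf 1+\frac12g_{1/2}(v_x)$, where $\bar v_x=\mathbb E_{S\sim1/2}v_x(S)$. By (5), the second term changes by at most $4\sqrt\varepsilon$ in $L^2$. Centering is an orthogonal projection that annihilates the first term, which proves the last claim.

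By (7) in Appendix A.1 and the argument of Theorem 1, $\|\bar v_X-\bar v_{X'}\|_{L^2}\le\sqrt{8\varepsilon}$. So RISE changes by at most $\sqrt{8\varepsilon d}+4\sqrt\varepsilon$. For $f(x)=\operatorname{sgn}x_1$, with probability $\varepsilon/2$ every score changes by at least $1$. ∎

### 4.5 Separating Explainer Astuteness from Probabilistic Lipschitzness

A small probabilistic Lipschitz constant is not necessary for astuteness. On uniform binary data at $r=1$, the $\pm1$-valued parity function violates every constant $L<2$ with probability $d/(d+1)$. Its SHAP explanations are nevertheless astute at $\lambda=O(\log d/\sqrt d)$.

Nor is it sufficient under baseline removal. The predictors in Theorem 2 have $L=\alpha=0$ at every radius, yet up to a constant they are the worst possible. The SHAP theorem of Khan et al. (2024) includes an assumption about masked points, and this shows that some such assumption is indispensable there. Their Theorem 2, on individual removal, is stated without one but needs one too. The first predictor in the proof of Theorem 6 has $L=\alpha=0$, while $A_{2,\lambda}=1/(d+1)$ for all $\lambda<\sqrt{d-1}$.

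The choice of explainer, on the other hand, changes the worst case by a power of $d$. The instability of RISE is consistent with the ranking observed by Khan et al., and its growth with $d$ comes entirely from an offset shared by all scores.

## 5 CONCLUSION AND LIMITATIONS

Random feature removal makes SHAP explanations robust even when the predictor is not. We determined the rate under resampling for all bounded predictors and all distributions, and extended the phenomenon to nearby data points and to dense perturbations.

Our upper bounds on the change of the explanation carry over to $\ell_p$ for $p\ge2$. For $p<2$ there is no dimension-free analogue of Theorem 1, since the first example in Appendix A.3 changes by order $(\varepsilon d)^{1/p}/\sqrt d$. The bounds are also relative to the scale of the predictor. They protect large attributions, but not the ranking of very small ones, and they say nothing about faithfulness.

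We analyze exact attributions. An estimator with $L^2$ error $\eta$ adds at most $2\eta$ to the $L^2$ bounds. We have not optimized constants or run experiments. We do not know whether the logarithm in Corollary 2, or the Markov assumption in Theorem 3, can be removed.

## A DETAILED PROOFS

### A.1 Lemma 1

Let $t'=t/(1-\varepsilon)<1$ and draw $S'\sim t'$ independently of $J$. Then $S=S'\setminus J\sim t$. Put $k_j=1[j\notin J]$. The variables
$$\xi_j=\mathbb E[\chi_{\{j\}}(S)\mid J]=(t'k_j-t)/\sqrt{ts}$$
are independent, with mean zero and variance
$$\eta=\frac{\varepsilon t}{(1-\varepsilon)s}\le\frac\varepsilon s\le\frac12.\tag{6}$$
Moreover $\mathbb E[\chi_A(S)\mid J]=\prod_{j\in A}\xi_j$. These products are orthogonal, with second moments $\eta^{|A|}$.

Let $h_i=\mathbb E[D_iv(S)\mid J]$. It has mean $g_t(v)_i$ and does not depend on $k_i$. Also $g_{t'}(v^{-J})_i=k_ih_i$. Therefore
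$$\mathbb E\big(g_t(v)_i-k_ih_i\big)^2=\varepsilon\,g_t(v)_i^2+(1-\varepsilon)\operatorname{Var}h_i.$$
Summing over $i$ and using (2),
$$ts\,\mathbb E\|g_t(v)-g_{t'}(v^{-J})\|^2\le\varepsilon\sum_{|A|=1}\hat v(A)^2+\sum_{|A|\ge2}|A|\eta^{|A|-1}\hat v(A)^2.$$
By (6), $m\eta^{m-1}\le2\eta\le2\varepsilon/s$ for all $m\ge2$. The right side is thus at most $(2\varepsilon/s)\operatorname{Var}_tv$. ∎

The same orthogonality, applied to $\mathbb E[v(S)\mid J]$, gives
$$\mathbb E_J\big(\mathbb E_{S'\sim t'}v^{-J}(S')-\mathbb E_{S\sim t}v(S)\big)^2\le(\varepsilon/s)\operatorname{Var}_tv.\tag{7}$$

### A.2 Corollaries 1 and 2

*Corollary 1.* The game at $x\odot1_{\bar J}$ is $v_x^{-J}$. Put $t_0=(1-2\varepsilon)/(1-\varepsilon)\ge1-2\varepsilon$ and
$$\Gamma=\int_0^{1-2\varepsilon}g_{t/(1-\varepsilon)}(v_x^{-J})\,dt=(1-\varepsilon)\int_0^{t_0}g_t(v_x^{-J})\,dt.$$
The first expression, Lemma 1 and (3) give $\|\phi(x)-\Gamma\|_{L^2}\le\Psi(2\varepsilon)$. The second expression, (3) and (4) give
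$$\|\phi(x\odot1_{\bar J})-\Gamma\|\le\pi\varepsilon+\int_{1-2\varepsilon}^1\frac{dt}{\sqrt{ts}}\le2\Psi(2\varepsilon).\qquad∎$$

*Corollary 2.* Let $V(t)=\mathbb E_X\mathbb E_{S\sim t}v_X(S)^2$, so that $V(1)-V(0)=\operatorname{Var}f(X)$. Differentiating and using the orthogonality of martingale increments,
$$V'(t)=\sum_i\mathbb E\big[v_X(S\cup i)^2-v_X(S\setminus i)^2\big]=\sum_i\mathbb E(D_iv_X)^2.$$
By (2), $\mathbb E\operatorname{Var}_tv_X\le ts\,V'(t)$, and the same holds for $X'$. Now (5) and Cauchy–Schwarz give
$$\mathbb E\|\phi(X)-\phi(X')\|^2\le4\int_0^1\min\{1,2\varepsilon/s\}\,ds\int_0^1V'(t)\,dt.$$
The first integral equals $2\varepsilon\log\frac e{2\varepsilon}$. ∎

### A.3 Theorem 2

For a sign vector $u$, let $a_u(S)=\operatorname{sgn}\sum_{i\in S}u_i$. Suppose $u\in\{\pm1\}^m$ is *balanced*, meaning $\sum_iu_i=0$. Permuting coordinates of equal sign preserves $a_u$, and exchanging the two sign classes negates it. So $g_t(a_u)$ is a multiple of $u$. With $Z=\sum_iu_i(z_i-t)=\sum_{i\in S}u_i$, we have $\langle u,g_t(a_u)\rangle=\mathbb E|Z|/(ts)$. Hence
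$$g_t(a_u)=c_m(t)\frac u{\sqrt m},\qquad 0\le c_m(t)=\frac{\mathbb E|Z|}{ts\sqrt m}\longrightarrow\sqrt{\frac2{\pi ts}}\quad(m\to\infty).\tag{8}$$
The limit follows from the central limit theorem and $\mathbb EZ^2=mts$.

Let $U$ be uniform on the balanced vectors and let $U'$ be its canonical resampling, which permutes the entries in $J$ uniformly. In probability, $J$ contains $(\varepsilon/2+o(1))m$ entries of each sign. Given these counts, the number of plus signs that change is hypergeometric with variance $O(m)$, and equally many minus signs change. Thus, in probability,
$$\|U-U'\|^2/m\to2\varepsilon,\qquad\|U+U'\|^2/m\to4-2\varepsilon\ge3.\tag{9}$$

We may assume $M>0$. One of the ranges $t\le1/2$ and $t>1/2$ contributes at least $M/2$ to $\Psi_\nu(2\varepsilon)$.

*Case 1: the range $t\le1/2$.* Then $2\sqrt\varepsilon\int(ts)^{-1/2}d\nu\ge M/2$. Take $X=U$ and $f(x)=\operatorname{sgn}\sum_ix_i$, which vanishes on the data. By (8),
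$$\|\phi^\nu(X)-\phi^\nu(X')\|=\frac{\|U-U'\|}{\sqrt m}\int c_m\,d\nu.$$
By (9) and Fatou's lemma, this is at least $cM$ with probability tending to one.

*Case 2: the range $t>1/2$.* Let $n$ be the largest odd integer with $n\le1/\varepsilon$, so that $n\varepsilon\ge1/3$. Let $X=(U,Y)$, where $Y$ is independent of $U$ and uniform on the vectors $y\in\{\pm1\}^n$ whose sum $\theta(y)$ is $\pm1$. Take
$$f(u,y)=\operatorname{sgn}\Big(\sum_iu_i\Big)\operatorname{sgn}\Big(\sum_jy_j\Big),$$
which again vanishes on the data.

The vector $y$ consists of a balanced part and one extra entry $\theta(y)$. Let $R$ be the masked sum of the balanced part. Since $R$ is symmetric, $\mathbb E_{S\sim t}a_y(S)=\theta(y)b(t)$, where
$$b(t)=t\,\mathbb E\operatorname{sgn}(R+1)=t\big(\mathbb P[R=0]+\mathbb P[R=1]\big).$$
The variable $R$ is the difference of two independent copies of a binomial variable with variance at most $ns$. By Chebyshev's inequality, this binomial puts mass at least $3/4$ on at most $4\sqrt{ns}+1$ integers. Cauchy–Schwarz then gives $\mathbb P[R=0]\ge\frac9{16}(4\sqrt{ns}+1)^{-1}$. Therefore
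$$b(t)\ge c\sqrt{\min\{1,2\varepsilon/s\}}\qquad(t>1/2).\tag{10}$$

With probability $n\varepsilon(1-\varepsilon)^{n-1}\ge1/(3e)$, exactly one entry of $Y$ is resampled. That entry equals $\theta(Y)$ with probability at least $1/2$. If so, the other entries sum to zero and it flips with probability $1/2$. Thus $\theta(Y')=-\theta(Y)$ with probability at least $1/(12e)>1/40$.

The game $v_X$ is a product of games on disjoint blocks, so the first $m$ coordinates of $g_t(v_X)$ are $\theta(Y)b(t)c_m(t)U/\sqrt m$. When $\theta$ flips,
$$\|\phi^\nu(X)-\phi^\nu(X')\|\ge\frac{\|U+U'\|}{\sqrt m}\int b\,c_m\,d\nu.$$
For large $m$, the claim follows from (8), (9), (10) and Fatou's lemma. ∎

### A.4 Theorem 3

Put $\varepsilon=2\kappa^2k/d$, $a=4\Delta^2\varepsilon$ and $G(x)=g_t(v_x)$. We will show that
$$\mathbb E\|G(X)-G(X')\|^2\le\frac{4\min\{1,a/s\}}{ts}.\tag{11}$$
For $s<a$ this follows from (3). So assume $s\ge a$, which forces $k\le d/2$. Let $J$ be the disagreement set, and let $x^C$ denote $x$ with the bits in $C$ flipped.

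*Step 1: disagreements are spread out.* Given $X=x$, a set $J$ of size $k$ has probability proportional to $\mathcal D(x^J)$. Fix $C$ and $j\notin C$. For $J\supseteq C\cup j$ and $i\notin J$, the set $J'=(J\setminus j)\cup i$ contains $C$, and $\mathcal D(x^J)\le\kappa^2\mathcal D(x^{J'})$. Each $J$ yields $d-k$ sets $J'$, and each $J'$ arises at most $k$ times. Hence
$$(d-k)\,\mathbb P[C\cup j\subseteq J\mid X]\le\kappa^2k\,\mathbb P[C\subseteq J\mid X].$$
By induction, $\mathbb P[C\subseteq J\mid X]\le\varepsilon^{|C|}$.

*Step 2: reduction to one component.* Given $J$, the law of $X$ is proportional to $\mathcal D(x)\mathcal D(x^J)$. Let $C$ be a connected component of the subgraph induced by $J$. A clique that meets $C$ cannot meet $J\setminus C$. Comparing the potentials clique by clique gives
$$\mathcal D(x^C)\mathcal D(x^{J\setminus C})=\mathcal D(x)\mathcal D(x^J).$$
So the flip $x\mapsto x^C$ preserves the conditional law of $X$.

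These flips act on the corresponding $L^2$ space as commuting self-adjoint involutions $T_C$. On a joint eigenvector, $I-\prod_CT_C$ is nonzero only if some $T_C$ has eigenvalue $-1$. Therefore $I-\prod_CT_C\preceq\sum_C(I-T_C)$, which is Enflo's inequality:
$$\mathbb E\big[\|G(X)-G(X^J)\|^2\mid J\big]\le\sum_C\mathbb E\big[\|G(X)-G(X^C)\|^2\mid J\big].$$
The function $x\mapsto g_t(v_x^{-C})$ is unchanged by flipping $C$. Each summand is thus at most $4\,\mathbb E[\|G(X)-g_t(v_X^{-C})\|^2\mid J]$. Average over $J$, then condition on $X$ and apply Step 1:
$$\mathbb E\|G(X)-G(X')\|^2\le4\,\mathbb E\sum_{C\ne\emptyset\text{ connected}}\varepsilon^{|C|}\,\|g_t(v_X)-g_t(v_X^{-C})\|^2.\tag{12}$$

*Step 3: summing over components.* Fix a game with $|v|\le1$. For $i\in C$ we have $g_t(v^{-C})_i=0$. For $i\notin C$, setting $z_j=0$ for $j\in C$ in (2) gives
$$g_t(v^{-C})_i=\frac1{\sqrt{ts}}\sum_{A\subseteq C}\hat v(A\cup i)\big(-\sqrt{t/s}\big)^{|A|}.$$
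The term $A=\emptyset$ is $g_t(v)_i$. Since $\sum_{A\subseteq C}(t/s)^{|A|}=s^{-|C|}$, Cauchy–Schwarz yields
$$ts\,\|g_t(v)-g_t(v^{-C})\|^2\le s^{-|C|}\sum_{B:\ B\cap C\ne\emptyset,\ |B\setminus C|\le1}\hat v(B)^2.$$

Fix a nonempty $B$ and mark two of its elements, or its only element. Every $C$ in whose sum $B$ appears contains a marked element. At most $\Delta^{2(m-1)}$ connected sets of size $m$ contain a given vertex, because each is traced by a walk of length $2(m-1)$ around a spanning tree. As $\Delta^2\varepsilon/s\le1/4$, the weights $(\varepsilon/s)^{|C|}$ of these sets total at most
$$2\sum_{m\ge1}\Delta^{2(m-1)}(\varepsilon/s)^m\le4\varepsilon/s.$$
By Parseval's identity, (12) is at most $16\varepsilon/(ts^2)\le4a/(ts^2)$. This proves (11), and Minkowski's inequality gives the first claim.

For SHAP, (4) bounds the mean squared change by $32\Delta^2\kappa^2(5+\log d)^2k/d$. Since $\|X-X'\|^2=k$, Markov's inequality gives the stated failure probability for each $k\ge1$. For $k=0$ there is no failure. Averaging over $k\le r^2$ completes the proof. ∎

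### A.5 Corollary 3(c)

Split the features into blocks $A$ and $B$, with $|A|=m\ge1/\ell$ even. Take $f(x)=\operatorname{sgn}(\sum_{i\in A}x_i)\,H(x_B)$, and set $x_A=x'_A=Mu$ for a balanced $u$. As $M\to\infty$, the marginal game of the first factor converges to $a_u$. When $\sum_{i\in S}u_i=0$, this uses the symmetry of the Gaussian.

Let $\beta(t)$ be the mean, under $S\sim t$, of the marginal game of $H$ at $x'_B$ minus that at $x_B$. By (8),
$$\big\langle u/\sqrt m,\ \phi(x')_A-\phi(x)_A\big\rangle\longrightarrow\int_0^1c_m(t)\beta(t)\,dt.$$
If $\beta\ge0$, Fatou's lemma shows that the supremum of $\|\phi(x)-\phi(x')\|$ over $m$ and $M$ is at least $c\int_0^1\beta(t)s^{-1/2}dt$. In both examples below, $x_B=0$ and the rows of $W$ are normalized indicators of disjoint groups.

First let $|B|=q\ge1/\ell$, $H=\operatorname{sgn}\sum_{j\in B}x_j$ and $x'_B=\delta\mathbf 1/\sqrt q$. Then $\beta\ge0$. As $q\to\infty$, $\beta(t)$ tends to $\mathbb P[|N(0,1)|\le\delta t/\sqrt s]$, which is at least $c\min\{1,\delta/\sqrt s\}$ for $s\le1/2$. Fatou's lemma gives the lower bound $c\,\delta\log(2/\delta)$.

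Next let $B$ consist of $n-1$ groups of size $q=\lceil1/\ell\rceil$, and let $H$ indicate that all group sums are nonzero. Let $x'_B$ have positive entries and norm at most $\delta$. The game of $H$ at $x'_B$ is identically $1$. At $x_B$ it is $0$ if $S$ contains a whole group, and $1$ otherwise. Hence $\beta(t)=1-(1-t^q)^{n-1}$.

For $s\le s_0=\min\{1/2,(\log n)/(2q)\}$ we have $t^q\ge e^{-2sq}\ge1/n$, so $\beta(t)\ge1/2$. This gives a lower bound of order $\sqrt{s_0}$, which is at least $c\min\{1,\sqrt{\ell\log n}\}$. The larger of the two bounds proves the claim. ∎

### A.6 Theorem 5

Expand $f=\sum_\alpha\hat f(\alpha)H_\alpha$ in orthonormal Hermite polynomials. Let $N(\alpha)$ be the number of nonzero entries of $\alpha$, and let $f_k$ be the part of total degree $k$. Marginal removal keeps exactly the terms supported in $S$. So SHAP divides each term equally among its $N(\alpha)$ features. Since $\mathbb E[H_\alpha(X')\mid X]=\rho^{|\alpha|}H_\alpha(X)$,
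$$\mathbb E\|\phi(X)-\phi(X')\|^2=2\sum_{k\ge1}(1-\rho^k)Q_k,\qquad Q_k=\sum_{|\alpha|=k}\frac{\hat f(\alpha)^2}{N(\alpha)}.\tag{13}$$
We claim that
$$\mathbb E_UQ_k\le3\,(1/k+1/d)\,\|F_k\|_{L^2}^2.\tag{14}$$
Rotations preserve degree, so $f_k(x)=F_k(Ux)$, and (14) is immediate for $k=1$. Let $k\ge2$.

Let $S_m$ be a uniform subset of size $m$. It contains a given set of size $N\ge1$ with probability $\binom mN/\binom dN$. Since $\sum_{m=1}^d\frac1m\binom mN=\frac1N\binom dN$,
$$Q_k=\sum_{m=1}^d\frac1m\,\mathbb E_{S_m}\big\|\mathbb E[f_k(X)\mid X_{S_m}]\big\|_{L^2}^2.$$

We use a standard fact (Janson, 1997, Chapter 4). The Hermite space of degree $k$ is isometric to the space of symmetric $k$-tensors, and under this isometry, conditioning on an orthogonal projection $PX$ acts as $P^{\otimes k}$. Let $T$ be the tensor of $F_k$. Averaging over $U$ gives
$$\mathbb E_UQ_k=\sum_{m=1}^d\frac1m\langle T,R_mT\rangle,\qquad R_m=\mathbb EP^{\otimes k},$$
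where $P$ is a uniformly random orthogonal projection of rank $m$.

The operator $R_m$ is self-adjoint and positive semidefinite on symmetric tensors. Let $T'$ be an eigenvector with eigenvalue $\mu$. The nonzero homogeneous polynomial $p(y)=\langle T',y^{\otimes k}\rangle$ satisfies $\mu\,p(y)=\mathbb E\,p(Py)$. At a unit vector $y$ maximizing $|p|$, this gives $\mu\le\mathbb E\|Py\|^k$.

Put $q=\lfloor k/2\rfloor\ge k/3$. For $m<d$, $\|Py\|^2$ has the Beta$(m/2,(d-m)/2)$ distribution, and for $m=d$ it equals $1$. Hence
$$\|R_m\|\le\mathbb E\|Py\|^{2q}=\prod_{i=0}^{q-1}\frac{m+2i}{d+2i}\le\frac md\Big(\frac{m+2q}{d+2q}\Big)^{q-1}.$$
Separating the term $m=d$ and bounding the others by an integral,
$$\sum_{m=1}^d\frac{\|R_m\|}m\le\frac1d\Big(1+\frac{d+2q}q\Big)=\frac1q+\frac3d.$$
This proves (14). Inserting (14) and $1-\rho^k\le\min\{1,k\varepsilon\}$ into (13) gives the upper bound.

For optimality, let $\varepsilon>0$. If $F$ is linear, (13) equals $2\varepsilon\operatorname{Var}F$. If $F$ has pure degree $k$, then $N(\alpha)\le d$ makes (13) at least $2(1-\rho^k)\operatorname{Var}F/d$, and $k$ may be arbitrarily large. Both (13) and the variance are continuous quadratic forms on $L^2$. Truncating and rescaling these examples therefore gives bounded predictors whose ratios are arbitrarily close to these. ∎
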